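# Approximately Envy-Free Allocation of Bounded-Size Bundles: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Subramanian studied combinatorial auctions with integer supplies in which agents value only bundles of at most $k$ goods. Their mechanism solves the linear programming relaxation with slightly reduced supplies and converts the solution into a lottery. Their main theorem says that every outcome is optimal for adjusted supplies exceeding the true ones by at most $k-1$ units, and that the original dual prices remain optimal for it. We prove this theorem with one induction and one duality identity. The induction repeatedly writes a fractional allocation as a mixture of two allocations with smaller supports. It needs no record of discarded constraints, no analysis of a degenerate case, and no separation argument. The lottery has exactly the prescribed mean, and for fixed $k$ and rational data it can be listed in deterministic polynomial time. We also recover approximate envy-freeness and, for fixed supplies and finitely many symmetrically treated agent types, asymptotic strategy-proofness.

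## 1. Introduction

Markets for indivisible goods are hard to design when the goods are complements. Spectrum is a standard example, since a licence is worth more to a provider who also holds the neighbouring ones. With quasilinear utilities, market-clearing item prices exist exactly when the linear programming relaxation of the allocation problem has an integral optimum [Bikhchandani and Mamer 1997]. With complements, it need not have one.

One remedy is to let the supplies stretch. Nguyen, Peivandi and Vohra [2016] showed that if bundles have size at most $k$, then every feasible fractional allocation is the mean of a lottery whose outcomes exceed each integer supply by at most $k-1$. They first round against an arbitrary linear objective by solving a sequence of linear programs, and then obtain the lottery by a separation argument. Tang and Subramanian [2016] added prices in their POPT mechanism. They modified the rounding so that tight demand constraints stay tight, and followed this property through a lottery construction based on quadratic programming. The result is their Theorem 2.2, which says that one dual solution certifies every outcome of the lottery.

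The rounding technique has a longer history. Holding a few dangerous constraints fixed and moving in their null space is the idea of Beck and Fiala [1981]. For one-sided bounds, measuring the danger by the distances $1-x_e$ of the variables from $1$ goes back to Karp et al. [1987]. The count we use is essentially the one applied to matroid bases by Király, Lau and Singh [2012] and to bundles by Nguyen et al. [2016]. Moving to both ends of a segment in order to preserve the mean comes from dependent rounding [Srinivasan 2001]. Kumar et al. [2009] used such moves to obtain a mean-preserving version of the theorem of Karp et al., from which the rounding bound below can also be deduced. Their argument and that of Király et al. are the closest to ours. Later work has treated concentration [Bansal 2024], more general preferences [Nguyen and Vohra 2024], group fairness [Cembrano et al. 2025] and weighted constraints on matroid bases [Bérczi et al. 2026].

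In this paper we ask how little of this machinery the theorem of Tang and Subramanian requires. Neither the rounding bound nor the ingredients just credited are new. Our contribution is an inductive formulation in which the remaining steps of the earlier proofs disappear.

Here is the argument. Treat "nothing" as a bundle, and suppose that a fractional allocation has $r\ge1$ more positive entries than there are agents. Raising all those entries to $1$ adds at most $kr$ units of goods, so fewer than $r$ goods gain more than $k$ units. The allocation has $r$ degrees of freedom within its support. It therefore lies on a segment along which the consumption of those goods is constant, and whose endpoints have smaller supports. Induction handles those goods. No other good can gain more than $k$ units, however the rounding is finished. The improvement from $k$ to $k-1$ is then free, because the mechanism starts strictly below the integer supplies.

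Section 2 presents the mechanism and the main theorem, and compares the proof with the earlier ones. Section 3 treats running time and incentives, and Section 4 concludes. The main theorem is proved in Appendices A and B.

## 2. Mechanism Setup

We keep the linear program and the prices of POPT and change only the construction of the lottery. Proposition 2.3 shows that the proof covers the original construction too.

**Mechanism:**

1. Solve the linear program (LIP) and its dual, obtaining an allocation $x^*$ and prices $p$.
2. Split $x^*$ repeatedly until it is written as a lottery over integral allocations.
3. Draw an allocation from the lottery and charge $p\cdot B$ for bundle $B$.

We use only the following textbook facts [Schrijver 1986].

- A feasible and bounded linear program and its dual attain the same optimal value.
- A feasible system $A\lambda=b$, $\lambda\ge0$ has a *basic* solution, meaning one whose positive entries correspond to linearly independent columns.
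- For rational data, optimal solutions and basic solutions can be found in polynomial time, and Gaussian elimination runs in polynomial time.

### 2.1 Initial Linear Programming Problem

Let $N$ be a finite set of agents and $G$ a finite set of goods, where good $j$ has integer supply $s_j\ge1$. Fix an integer $k\ge1$, and let
$$\mathcal B=\Big\{B\in\mathbb Z_+^G:\ \sum_{j}B_j\le k\Big\}$$
be the set of bundles. Agent $i$ has value $u_i(B)$ for bundle $B$, with $u_i(0)=0$. Her payoff is her value minus her payment.

An *allocation* is a vector $x\ge0$ such that
$$\sum_{B\in\mathcal B}x_i(B)=1\qquad\forall i\in N. \tag{Demand}$$
This is the usual constraint that an agent receives at most one bundle, with its slack written as $x_i(0)$. The *load* of good $j$ is the linear function
$$L_j(x)=\sum_{i,B}B_j\,x_i(B),$$
which we also apply to vectors that are not allocations.

POPT perturbs the values and the supplies. It sets
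$$v_i(B)=w_i(B)u_i(B),\qquad \tilde s_j=s_j-\epsilon_j,$$
with random $w_i(B)\in[1-\delta_w,1+\delta_w]$ and $\epsilon_j\in[\delta_\epsilon,2\delta_\epsilon]$, where $0<\delta_\epsilon<1/2$. Everything in this section holds for every realization. The initial problem is
$$\max\{\,v\cdot x:\ x\text{ is an allocation},\ L_j(x)\le\tilde s_j\ \ \forall j\,\}. \tag{LIP}$$
It is feasible and bounded. Its dual minimizes $\sum_i\alpha_i+p\cdot\tilde s$ subject to
$$p\ge0,\qquad \alpha_i+p\cdot B\ge v_i(B)\quad\forall i\in N,\ B\in\mathcal B. \tag{Dual}$$
The constraint for $B=0$ reads $\alpha_i\ge0$, so this is the same dual as in [Tang and Subramanian 2016].

### 2.2 Obtaining Integral Solutions

For an allocation $x$, the coordinatewise ceiling $\lceil x\rceil$ is the indicator vector of its support. Put
$$r(x)=|\operatorname{supp}x|-|N|.$$
Then $r(x)\ge0$, with equality exactly when $x$ is integral. Call good $j$ *heavy at $x$* if
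$$L_j(\lceil x\rceil)>L_j(x)+k .$$

> **Algorithm 1: Split**
>
> *Input:* a non-integral allocation $x$.
>
> 1. Choose $d\ne0$, vanishing outside $\operatorname{supp}x$, such that $\sum_Bd_i(B)=0$ for every agent $i$ and $L_j(d)=0$ for every good $j$ that is heavy at $x$.
> 2. Return the two endpoints of the segment $\{x+td:\ t\in\mathbb R,\ x+td\ge0\}$.

We call these endpoints the *children* of $x$. A *leaf* of $x$ is an integral allocation reached from $x$ by zero or more splits, with any choices of $d$.

**Theorem 2.1.** *Let $x$ be an allocation.*

*(a) If $x$ is not integral, then it can be split. Its children are allocations whose supports are proper subsets of $\operatorname{supp}x$, and $x$ is a convex combination of them.*

*(b) Every leaf $z$ of $x$ satisfies $z\le\lceil x\rceil$ and $L_j(z)\le L_j(x)+k$ for all $j\in G$.*

*Proof.* See Appendix A. ∎

By part (a), every allocation is the mean of a lottery over its leaves. Part (b) bounds the loads in every outcome of that lottery.

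### 2.3 Lottery Construction

The full tree of splits may be exponentially large. To obtain a short list of outcomes, we discard redundant points after each round, as in Carathéodory's theorem.

> **Algorithm 2: Lottery Construction**
>
> *Input:* an optimal solution $x^*$ of (LIP).
>
> Start with $F=\{x^*\}$ and $\lambda_{x^*}=1$. While $F$ has a non-integral member:
>
> 1. Replace every non-integral member of $F$ by its two children.
> 2. Find a basic solution of $\sum_{y\in F}\lambda_y\,y=x^*$, $\sum_{y\in F}\lambda_y=1$, $\lambda\ge0$, and delete every $y$ with $\lambda_y=0$.
>
> *Output:* the set $F$ with probabilities $\lambda$.

Call an integral allocation $z$ *admissible for $x^*$* if
$$z\le\lceil x^*\rceil\qquad\text{and}\qquad L_j(z)\le s_j+k-1\quad\forall j\in G.$$
The following is the main theorem.

**Theorem 2.2.** *Let $x^*$ be any optimal solution of (LIP).*

*(a) Algorithm 2 stops after at most $r(x^*)$ rounds. It returns a lottery with mean exactly $x^*$ on at most $r(x^*)+1$ allocations, all admissible for $x^*$.*

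*(b) Let $z$ be any allocation admissible for $x^*$, and define*
$$\bar s_j=\begin{cases}\tilde s_j&\text{if }L_j(x^*)<\tilde s_j\text{ and }L_j(z)\le\tilde s_j,\\ L_j(z)&\text{otherwise.}\end{cases}$$
*Then $\bar s_j\le s_j+k-1$ for all $j$, and $z$ is an optimal solution of*
$$\max\{\,v\cdot x:\ x\text{ is an allocation},\ L_j(x)\le\bar s_j\ \ \forall j\,\}. \tag{MLIP}$$
*Moreover, every optimal dual solution of (LIP) is an optimal dual solution of (MLIP).*

*Proof.* See Appendix B. ∎

Tang and Subramanian state the conclusion of part (b) for the set $F$ built by their own procedure, which matches $x^*$ up to a preset tolerance. Their statement follows from part (b) and the next observation.

**Proposition 2.3.** *Every allocation that the lottery procedure of Tang and Subramanian places in $F$ is admissible for $x^*$.*

*Proof.* See Appendix C. ∎

**Remark 2.4.** The existence theorem of Nguyen et al. [2016], in which supplies are not reduced, also follows. Suppose that $L_j(x)\le s_j$ for all $j$, and let $x^0$ give every agent the empty bundle. For $0<\eta<1$, the allocation $(1-\eta)x+\eta x^0$ has every load strictly below $s_j$. By Theorem 2.1, it lies in the convex hull of the integral allocations with loads at most $s_j+k-1$. That hull is closed, so it contains $x$.

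### 2.4 POPT Prices

Fix an optimal dual solution $(\alpha,p)$ of (LIP), and write $\pi_i(B)=u_i(B)-p\cdot B$ for the payoff of agent $i$ from bundle $B$. Let $M$ be an upper bound on all $|u_i(B)|$. Given an acceptable error $\epsilon_u>0$, the mechanism takes $\delta_w$ with $2\delta_wM\le\epsilon_u$.

**Definition 2.5.** The prices *support* an allocation $y$ if $y_i(\hat B)>0$ implies $\pi_i(\hat B)\ge\pi_i(B)-\epsilon_u$ for all $B\in\mathcal B$. They are *approximately envy-free* for $y$ if
$$\sum_B\pi_i(B)\,y_i(B)\ \ge\ \sum_B\pi_i(B)\,y_{i'}(B)-\epsilon_u\qquad\forall i,i'\in N.$$

**Corollary 2.6.** *If $2\delta_wM\le\epsilon_u$, then the prices $p$ support $x^*$ and every allocation admissible for $x^*$, and are approximately envy-free for each of them.*

*Proof.* Let $y$ be one of these allocations and suppose that $y_i(\hat B)>0$. Then $x^*_i(\hat B)>0$, so complementary slackness, in the form (3) of Appendix B, gives
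$$v_i(\hat B)-p\cdot\hat B=\alpha_i\ge v_i(B)-p\cdot B\qquad\forall B\in\mathcal B.$$
Replacing $v$ by $u$ changes each side by at most $\delta_wM$, so the prices support $y$. Averaging over $\hat B$ with weights $y_i$, and over $B$ with weights $y_{i'}$, gives approximate envy-freeness. ∎

Thus a single price vector, computed before the lottery is drawn, serves every outcome.

### 2.5 Summary of the Simplifications

Three parts of the earlier proofs are absent here.

1. **Bookkeeping.** Iterative rounding maintains fixed variables, residual supplies, tight agents and a list of surviving constraints. Theorem 2.1 compares a leaf with the load of the *current* point, so the induction remembers nothing. The empty bundle makes the preservation of tight demand constraints a special case of $z\le\lceil x\rceil$.

2. **The degenerate case.** A count aimed directly at the sharp bound, as in [Király et al. 2012], can produce as many equations as unknowns. One must then analyse the equality case and exhibit a linear dependence. We prove only the weak inequality $L_j(z)\le L_j(x)+k$, for which there are always fewer equations than unknowns. The reduction $\epsilon_j$, which Tang and Subramanian introduced for incentive reasons, supplies the last unit.

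3. **The passage from rounding to a lottery.** As in [Kumar et al. 2009], each step preserves the mean. The auxiliary objectives, the separation argument and the convergence analysis used for bundle allocation are therefore unnecessary.

## 3. Analysis

We now check that the mechanism retains the other two theoretical guarantees of POPT.

### 3.1 Complexity Analysis

**Theorem 3.1.** *For fixed $k$ and rational $v$ and $\tilde s$, an optimal solution $x^*$, the prices and the entire lottery can be computed in deterministic polynomial time. If $x^*$ is an extreme point of (LIP), then the lottery has at most $|G|+1$ outcomes.*

*Proof.* See Appendix D. ∎

### 3.2 Asymptotic Strategy-proofness

We use the setting in which Tang and Subramanian prove their Theorem 3.2. The supplies are fixed, and each agent reports one of finitely many types. The weights depend only on the reported type, and agents with the same report receive the same shares in $x^*$. Such an optimum is obtained by averaging any optimum within each type. Here $M$ bounds the absolute values of all types.

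**Theorem 3.2.** *In this setting, suppose that $2\delta_wM\le\epsilon_u$ and that every type is held by at least $n$ agents. If the others report truthfully, an agent gains at most*
$$\epsilon_u+\frac Mn\sum_{j}s_j$$
*in expected payoff by misreporting.*

*Proof.* A truthful agent has payoff at least $-\epsilon_u$, by Corollary 2.6 with $B=0$. If she misreports, at least $n$ agents share her report, and each receives a nonempty bundle with the same probability $q$. The expected number of units allocated is at most $\sum_js_j$, so $nq\le\sum_js_j$. Prices are nonnegative, so her expected payoff is at most $Mq$. ∎

The bound tends to $\epsilon_u$ as $n\to\infty$, which is asymptotic strategy-proofness in their sense. With fixed supplies the property holds simply because each agent's chance of winning vanishes, and convergence of the primal and dual solutions is not needed.

## 4. Conclusion and Future Improvements

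For bundles of size at most $k$, the main theorem on POPT follows from an induction on the support of an allocation and complementary slackness. The same induction gives an exact lottery, computable in polynomial time for fixed $k$ and rational data.

The excess $k-1$ cannot be lowered for lotteries with mean $x^*$. If one unit of a single good is available and a single agent values only $k$ units, then $x^*$ gives her $k$ units with positive probability. On the other hand, Theorem 3.2 gives no vanishing bound when supplies grow in proportion to the population. It would be useful to have an equally short treatment of incentives in that regime.

# APPENDIX

## A. Proof of Theorem 2.1

**(a)** Let $r=r(x)\ge1$. The entries of $\lceil x\rceil-x$ are nonnegative, and by (Demand) they sum to $r$. Every bundle has size at most $k$, so
$$\sum_{j\in G}L_j(\lceil x\rceil-x)\le kr. \tag{1}$$
Each term is nonnegative, and the term of a heavy good exceeds $k$. Hence fewer than $r$ goods are heavy.

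Algorithm 1 therefore imposes fewer than $|N|+r$ homogeneous equations on $|\operatorname{supp}x|=|N|+r$ unknowns, so a solution $d\ne0$ exists. Its entries sum to zero, so both signs occur. Since $d$ vanishes wherever $x$ does, the set $\{t:x+td\ge0\}$ is a bounded closed interval with $0$ in its interior. At each end of this interval, $x+td$ satisfies (Demand), vanishes outside $\operatorname{supp}x$, and has a zero inside $\operatorname{supp}x$. This proves (a).

**(b)** Supports only shrink under splitting, so $z\le\lceil x\rceil$. For the loads we use induction on $r(x)$. If $r(x)=0$, then $z=x$. Otherwise $z$ is a leaf of a child $y$ of $x$, and $r(y)<r(x)$. If $j$ is heavy at $x$, the induction hypothesis and $L_j(d)=0$ give
$$L_j(z)\le L_j(y)+k=L_j(x)+k.$$
If $j$ is not heavy at $x$, then
$$L_j(z)\le L_j(\lceil x\rceil)\le L_j(x)+k. \qquad ∎$$

## B. Proof of Theorem 2.2

**(a)** By Theorem 2.1(a), each round keeps $x^*$ in the convex hull of $F$ and lowers $\max_{y\in F}r(y)$. After at most $r(x^*)$ rounds, $F$ consists of leaves of $x^*$. By Theorem 2.1(b), each of these satisfies $z\le\lceil x^*\rceil$ and
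$$L_j(z)\le\tilde s_j+k<s_j+k.$$
Both $L_j(z)$ and $s_j+k$ are integers, so $z$ is admissible.

Let $W$ be the affine space of vectors that satisfy (Demand) and vanish outside $\operatorname{supp}x^*$. It has dimension $r(x^*)$ and contains $F$. A basic solution retains affinely independent points, so $|F|\le r(x^*)+1$ after each round.

**(b)** Admissibility and the definition of $\bar s$ give $L_j(z)\le\bar s_j\le s_j+k-1$. In particular, $z$ is feasible for (MLIP).

Let $(\alpha,p)$ be any optimal dual solution of (LIP). It is dual feasible for (MLIP), because (Dual) does not involve the supplies. For every allocation $x$ and supply vector $b$,
$$\sum_i\alpha_i+p\cdot b-v\cdot x=\sum_{i,B}x_i(B)\big(\alpha_i+p\cdot B-v_i(B)\big)+\sum_jp_j\big(b_j-L_j(x)\big). \tag{2}$$
At $(x,b)=(x^*,\tilde s)$, the left side is zero by strong duality and every term on the right is nonnegative. Hence
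$$x^*_i(B)>0\ \Rightarrow\ \alpha_i+p\cdot B=v_i(B),\qquad\quad p_j>0\ \Rightarrow\ L_j(x^*)=\tilde s_j. \tag{3}$$

Now take $(x,b)=(z,\bar s)$ in (2). The first sum on the right vanishes because $z\le\lceil x^*\rceil$. The second vanishes because $p_j>0$ implies $L_j(x^*)=\tilde s_j$, and then $\bar s_j=L_j(z)$. Thus $z$ and $(\alpha,p)$ are feasible for (MLIP) and its dual and have the same objective value. Both are therefore optimal. ∎

## C. Proof of Proposition 2.3

The procedure of Tang and Subramanian fills $F$ with outputs of a subroutine IR. We use only the following rules from the definition of their Algorithms 1 and 2.

1. IR outputs an integral allocation. It never changes the variable of a nonempty bundle once that variable is integral, and it keeps tight every demand constraint that is tight at its input.
2. IR moves only by solving linear programs that contain every supply constraint not yet discarded. It discards the constraint of good $j$ only when raising all remaining fractional variables to $1$ would give a load of at most $\lceil\tilde s_j\rceil+k-1=s_j+k-1$.
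3. Every input to IR is either $x^*$ or $x^*+\delta_z(x^*-y)/\|x^*-y\|$, where $y$ is a convex combination of earlier outputs. Here $\delta_z=\delta_\epsilon/\|L_j\|$, and the Euclidean norm $\|L_j\|$ of the coefficient vector of $L_j$ is the same for all $j$.

Let $W$ be as in Appendix B. In our notation a tight demand constraint is the condition $x_i(0)=0$, so by rule 1 an input in $W$ gives an output in $W$. By rule 3, every input is an affine combination of $x^*$ and earlier outputs. By induction, every output $z$ lies in $W$, and so $z\le\lceil x^*\rceil$.

If the constraint of good $j$ is discarded, rules 1 and 2 give $L_j(z)\le s_j+k-1$. Otherwise, either $z$ solves a linear program containing that constraint, or $z$ equals the input. In the first case $L_j(z)\le\tilde s_j$. In the second, rule 3 and the Cauchy–Schwarz inequality give $L_j(z)\le\tilde s_j+\delta_\epsilon\le s_j$. ∎

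## D. Proof of Theorem 3.1

Problem (LIP) has $|N|\binom{|G|+k}{k}$ variables, so for fixed $k$ it and its dual can be solved in polynomial time. Put $m=|\operatorname{supp}x^*|$ and $r=r(x^*)\le m$. By Appendix B, Algorithm 2 runs for at most $r$ rounds. Each round makes at most $r+1$ splits and finds one basic solution in at most $2(r+1)$ unknowns. It remains to bound the sizes of the numbers.

The system defining $d$ has at most $m$ unknowns and integer coefficients in $[0,k]$. By Cramer's rule, Gaussian elimination yields a nonzero integer solution with entries of absolute value at most $D=m!\,k^m$. Each child of $x$ has the form $x\pm(x_e/|d_e|)\,d$ for some coordinate $e$. So if $Q$ is a common denominator of the entries of $x$, then $Q|d_e|$ is one for the child.

Consequently, every allocation encountered has entries in $[0,1]$ with a common denominator of at most $Q^*D^r$, where $Q^*$ is the least common denominator of $x^*$. This number has polynomially many bits. The probabilities are recomputed from these allocations in each round, so they too have polynomial size.

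Finally, (LIP) has $|N|+|G|$ constraints apart from nonnegativity, so an extreme point has at most $|N|+|G|$ positive entries. In that case $r\le|G|$ and $|F|\le|G|+1$. ∎
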